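\documentclass{llncs}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\dotpr}[2]{\langle #1 , #2 \rangle}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Enc}{\mathrm{Enc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On the $\sqrt d$ barrier for hashing and sketching in general norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In every norm on $\R^d$, one random scalar product tells vectors of norm at most $1$ from vectors of norm at least $c=3\sqrt d$. In $l_\infty$ and all other symmetric norms, $k$ scalar products bring the factor down to about $\sqrt{d/k}$. We show that general norms admit no such trade-off. There is a norm in which $\Omega(d^{1/4}/\log d)$ non-adaptive scalar products are needed already for $c=\sqrt d/30$, even with exact arithmetic and two-sided error. Up to this length, the optimal factor for the worst norm is therefore $\Theta(\sqrt d)$. For $\sqrt d\le k\le d$ we place it between $(d/k)^{3/4}$ and $d/k$, up to logarithms.

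The barrier persists, with a bound of $\Omega(d^{1/4})$ bits, for one-pass turnstile algorithms on streams of unbounded length, and for nonlinear sketches computed by circuits of a fixed polynomial size with an oracle for the norm. For locality sensitive hashing we need no computational assumption. In the worst norm, the best gap between the two collision probabilities is $e^{-\Theta(d/c)}$ for $2\le c\le\sqrt d/16$, although it is a constant for $c\ge2\sqrt d$.
\end{abstract}

\section{Introduction}

Hashing replaces a high dimensional point by a short summary, from which one can guess whether two points are close or distant. The cheapest summaries consist of scalar products $\dotpr{v}{x}$ with random vectors $v$. By linearity, the task is then to decide whether a single vector $z=x-y$ is \emph{small}, $\nrm z\le1$, or \emph{large}, $\nrm z\ge c$. The number $c$ is the approximation factor.

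Wygocki~\cite{wygocki} studied such hash functions for $l_p$ with $v$ bounded, which rules out false negatives. All his functions need $c=\Omega(\sqrt d)$, and he asked whether the restrictions on $c$ are essential. The number $\sqrt d$ has a meaning beyond $l_p$. By John's theorem~\cite{john}, every norm on $\R^d$ is within a factor $\sqrt d$ of a Euclidean one. If false negatives are allowed, one Gaussian scalar product thus handles $c=3\sqrt d$ in every norm.

We study the same question for general norms. What does it cost to go below $\sqrt d$ when many scalar products and both kinds of error are allowed? The known examples suggest that the cost is low. For $l_\infty$ it is about $d/c^2$, and no symmetric norm costs more. This expression interpolates between John's theorem at $c\approx\sqrt d$ and storing the whole vector at $c\approx1$. It is natural to guess that it bounds the cost in every norm.

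We show that the guess is wrong by a polynomial factor. In the worst norm, the cost jumps from one scalar product to at least about $d^{1/4}$ when $c$ decreases from $3\sqrt d$ to $\sqrt d/30$. A similar jump occurs for turnstile streams, for efficiently computable nonlinear sketches and for locality sensitive hashing (LSH).

The hard norm is built from many sets of about $\sqrt d$ coordinates, any two of which barely meet. Each set carries its own random linear equations, and the norm measures the largest violation in $l_1$. Consider a sign vector supported on one of the sets. It has norm $O(1)$ if it satisfies the equations of that set, and norm $\Omega(\sqrt d)$ if it violates them all. The scalar products are chosen before the set is known. They have too few degrees of freedom to be adapted to most of the sets, and scalar products that are not adapted to the equations cannot test them.

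Our lower bounds concern specially chosen norms and summaries that do not depend on a data set. They are not lower bounds for $l_p$, or for arbitrary nearest neighbor data structures.

\section{Related Work}

\subsection{The sketches of norms}

For $l_\infty$, a lower bound of $\Omega(d/c^2)$ bits was proved by Bar-Yossef et al.~\cite{bjks}, following Saks and Sun~\cite{sakssun}. B{\l}asiok et al.~\cite{symmetric} determined the streaming complexity of every symmetric norm up to logarithms, and it never exceeds $\tilde O(d/c^2)$. For the operator norm on square matrices with $d$ entries, the tight bound has order $d/c^4$~\cite{liwoodruff}. Andoni, Krauthgamer and Razenshteyn~\cite{akr} characterized the norms that have sketches of constant size and constant approximation. To our knowledge, no earlier lower bound for constant two-sided error exceeds $d/c^2$ by more than logarithmic factors, in any $d$-dimensional norm.

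Our proof uses the hidden matching theorem of Gavinsky et al.

\begin{theorem}[\cite{gkkrw}]\label{th:bhm}
There is $\gamma_0>0$ with the following property. Let $1\le m\le n/4$, $0<\varepsilon<1$ and $1\le h\le\gamma_0\varepsilon n/\sqrt m$. Let $x$ be uniform on a subset of $\{\pm1\}^n$ of density at least $2^{-h}$. On average over all matchings with $m$ edges on $\{1,\dots,n\}$, the vector of products $x_ix_j$ over the edges is within total variation distance $\varepsilon$ of the uniform distribution on $\{\pm1\}^m$.
\end{theorem}

In that theorem the matching is unknown to the sender, whereas a sketch is designed with full knowledge of the norm. We remove this advantage by counting. Counting of this kind is familiar from the minrank of random graphs~\cite{minrank}. It rests on the following form of Warren's theorem.

\begin{theorem}[\cite{warren,pollackroy}]\label{th:warren}
Any $m$ real polynomials of degree at most $\Delta$ in $n$ variables have at most $(C\Delta m)^n$ sign patterns in $\{-,0,+\}^m$, where $C$ is an absolute constant.
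\end{theorem}

\subsection{The nearest neighbors}

LSH was introduced by Indyk and Motwani~\cite{motwani}, and the Euclidean scheme based on scalar products is due to Datar et al.~\cite{datar}. After~\cite{wygocki}, Ahle~\cite{ahle} and Wei~\cite{wei} gave data structures without false negatives that match the Monte Carlo exponents in the Hamming space and in $l_p$, $1\le p\le2$. For general norms, John's theorem gives approximation $O(\sqrt d)$; see the survey~\cite{survey}. Andoni et al.~\cite{holder} reached $d^{o(1)}$ with partitions that depend on the data. Theorem~\ref{th:lsh} below shows that data-independent LSH cannot do so when $d\ge\log^2 n$, where $n$ is the number of points. Its proof adapts the Fourier argument of O'Donnell, Wu and Zhou~\cite{owz}.

\section{Our contribution}

Throughout, $d$ is larger than an absolute constant, and $\gamma$, $C$ denote positive absolute constants. The models are defined in Section~\ref{sec:def}. Let $c(d,k)$ be the best approximation factor that $k$ non-adaptive scalar products achieve in every norm on $\R^d$. Their distribution may depend on the norm.

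\begin{theorem}\label{th:main}
For $1\le k\le d$ the following hold.
\begin{enumerate}
\item If $k\le\gamma d^{1/4}/\log d$, then $c(d,k)\ge\sqrt d/30$.
\item $c(d,k)\ge\gamma\,(\log d)^{-3/2}\min\{\sqrt d,\ d^{5/8}k^{-1/2},\ (d/k)^{3/4}\}$.
\item $c(d,k)\le\min\{3\sqrt d,\ C(d/k)\log d\}$.
\end{enumerate}
\end{theorem}

Cases 1 and 3 give $c(d,k)=\Theta(\sqrt d)$ in the whole range of case 1. Case 2 says that for $c\le d^{3/8}/\mathrm{polylog}\,d$ some norm needs $\tilde\Omega(d/c^{4/3})$ scalar products.

The barrier does not depend on linearity.

\begin{theorem}\label{th:nonlinear}
Let $D\ge1$ be an integer, let $1<c\le\sqrt d/(20D)$, and let
\[k\le\gamma\max\{d^{1/4},\ d/(Dc\log d)^{3/2}\}.\]
Let $\mathcal E$ be a family of at most $2^{d^D}$ encoders, each of which outputs $k$ bits after at most $d^D$ calls to a norm oracle. Then some norm on $\R^d$ has no $c$-sketch with encoders in $\mathcal E$.
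\end{theorem}

For instance, $\mathcal E$ may consist of all Boolean circuits with $d^{D-1}$ wires and with oracle gates for the norm. The choice of the circuit may depend on the norm in any way, and the decoder is unrestricted. The hard norm depends on $D$.

\begin{corollary}\label{cor:stream}
For $1<c\le\sqrt d/80$ there is a norm on $\R^d$ for which every one-pass turnstile algorithm with factor $c$, correct on streams of arbitrary length, needs $\gamma\max\{d^{1/4},\,d/(c\log d)^{3/2}\}$ bits.
\end{corollary}

For LSH we obtain matching bounds, with no restriction on the hash functions.

\begin{theorem}\label{th:lsh}
For $1<c\le\sqrt d/16$ there is a norm on $\R^d$ in which every random hash function satisfies $p_1\le p_2+e^{-d/(1024c)}$. For $c\ge2$, every norm on $\R^d$ has a random hash function with $p_2=0$ and $p_1\ge\frac12e^{-2d/c}$.

Consequently, for fixed $0<\rho<1$ and $n_0(\rho)\le n\le2^d$, the best factor for which every norm admits $p_1\ge n^{-\rho}$ and $p_2\le1/n$ is $\Theta_\rho(\min\{\sqrt d,\,d/\log n\})$.
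\end{theorem}

The upper bounds in Theorem~\ref{th:lsh} come from known constructions. The three cases of Theorem~\ref{th:main} are proved in Sections~\ref{sec:constr}, \ref{sec:long} and~\ref{sec:algo}. The remaining results are proved in Sections~\ref{sec:nonlinear} and~\ref{sec:lsh}.

\section{Definitions}\label{sec:def}

We write $|z|$ for the Euclidean norm, and $\dist_1$ for the distance in $l_1$. The Hilbert--Schmidt and operator norms of a matrix are $\nrm\cdot_\HS$ and $\nrm\cdot_\op$. Projections are orthogonal. For $S\subseteq[d]=\{1,\dots,d\}$, we identify $\R^S$ with the vectors supported on $S$. The letter $g$ denotes a standard Gaussian vector. The total variation distance is $\TV$, and $A\mu$ is the image of a distribution $\mu$ under a map $A$. All maps are measurable.

A \emph{$c$-sketch with $k$ scalar products} is a random pair consisting of a matrix $A\in\R^{k\times d}$ and a decoder. Given $Az$, the decoder must answer `small' if $\nrm z\le1$ and `large' if $\nrm z\ge c$, with probability at least $2/3$ for each such $z$. By scaling, the thresholds $1$ and $c$ may be replaced by $R$ and $cR$ for any $R>0$. The number $c(d,k)$ is the infimum of all $c>1$ for which every norm on $\R^d$ has such a sketch.

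An \emph{encoder} is a deterministic procedure that maps a point of $\{0,\dots,d^3\}^d$ to $k$ bits. It may adaptively ask an oracle for the exact norms of vectors of its choice. A \emph{$c$-sketch with encoders in $\mathcal E$} is a random pair consisting of an encoder $\Enc\in\mathcal E$ and a decoder. Given $\Enc(x)$ and the whole point $y$, the decoder must classify $x-y$ as above.

A \emph{turnstile algorithm with $k$ bits} is a distribution over deterministic automata with $2^k$ states. It reads a stream of updates $\pm e_i$, and its final state must classify their sum as above. Its random choices are made in advance and are not counted in the space.

For a random function $h$ on $\R^d$, $p_1$ is the infimum of $\prob{h(x)=h(y)}$ over $\nrm{x-y}\le1$, and $p_2$ is the supremum over $\nrm{x-y}\ge c$.

We use two standard consequences of Pinsker's inequality. If $\Sigma\succeq\lambda I$ with $\lambda>0$ and $\Sigma'\succeq0$, then
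\begin{align}
\TV\big(N(a,\Sigma),N(a',\Sigma)\big)&\le|a-a'|/(2\sqrt\lambda),\label{eq:shift}\\
\TV\big(N(0,\Sigma),N(0,\Sigma')\big)&\le2\nrm{\Sigma-\Sigma'}_\HS/\lambda.\label{eq:cov}
\end{align}

\section{The construction}\label{sec:constr}

A \emph{block} is a triple $b=(S,F,E)$, where $F\subseteq S\subseteq[d]$ and $E$ is a subspace of $\R^F$. We call $S$ the support, and write $M=|S|$ and $s=|F|$. Blocks $b_1,\dots,b_N$ define
\begin{equation}\label{eq:norm}
\nrm z=\max\Big\{\nrm z_\infty,\ \max_{\alpha\le N}\dist_1(z|_{F_\alpha},E_\alpha)\Big\}.
\end{equation}
This is a maximum of a norm and seminorms, so it is a norm. It is at most $\nrm z_1$. For $r\ge1$, the blocks are \emph{$r$-sparse} if $|S_\alpha\cap F_\beta|\le r$ whenever $\alpha\ne\beta$.

\begin{observation}[Small vectors]\label{ob:small}
Suppose that the blocks are $r$-sparse, $z\in\R^{S_\alpha}$ and $z|_{F_\alpha}\in E_\alpha$. Then $\nrm z\le r\nrm z_\infty$.
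\end{observation}
\begin{proof}
The term $\alpha$ in \eqref{eq:norm} vanishes. Every other term $\beta$ is at most $\nrm{z|_{F_\beta}}_1\le r\nrm z_\infty$. \qed
\end{proof}

Let $q$ be the largest power of two with $q^2\le d$, so that $q>\sqrt d/2$. The first family below is the design of Nisan and Wigderson~\cite{nw}.

\begin{observation}[Supports]\label{ob:supports}
\begin{enumerate}
\item If $1\le r<q$ and $N\le q^{r+1}$, there are $N$ supports of size $M=q$ such that any blocks on them are $r$-sparse.
\item If $s\le M$, $sM\le d$ and $r=\lceil2\log_2N\rceil+4$, there are $N$ supports of size $M$ with the following property. If the $F_\alpha\subseteq S_\alpha$ are independent uniform $s$-subsets, the blocks are $r$-sparse with probability at least $15/16$.
\end{enumerate}
\end{observation}
\begin{proof}
For the first part, take graphs in $\mathbb F_q^2$ of polynomials of degree at most $r$. For the second, choose the supports independently and uniformly too. For $\alpha\neq\beta$,
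\[\prob{|S_\alpha\cap F_\beta|>r}\le\binom s{r+1}\Big(\frac Md\Big)^{r+1}\le\frac1{(r+1)!}\le2^{-r}.\]
Sum over the pairs, and fix the supports by averaging. \qed
\end{proof}

Fix $N=d^3$ supports. For $A\in\R^{k\times d}$, let $A_\alpha$ consist of the columns in $S_\alpha$, and let $P_\alpha(A)$ be the projection of $\R^{S_\alpha}$ onto the row space of $A_\alpha$. For $z\in\R^{S_\alpha}$, the vector $Az$ is a function of $P_\alpha(A)z$. Call two projections \emph{near} if $\nrm{P-P'}_\HS\le d^{-9}$.

The map $A\mapsto P_\alpha(A)$ is discontinuous, so rounding the entries of $A$ does not approximate it. Sign patterns give a substitute.

\begin{lemma}[A net for all matrices]\label{lem:net}
Let $k\le d$. There is a set $\mathcal A$ of at most $e^{Ckd\log d}$ matrices such that, for every $A\in\R^{k\times d}$, some $A'\in\mathcal A$ has $P_\alpha(A')$ near $P_\alpha(A)$ for all $\alpha$.
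\end{lemma}
\begin{proof}
Put $\varepsilon=d^{-10}$. As $\tau\downarrow0$, the matrix
\[R_\alpha(A,\tau)=A_\alpha^T(A_\alpha A_\alpha^T+\tau I)^{-1}A_\alpha\]
tends to $P_\alpha(A)$. For each $A$ choose $\tau>0$ so that the entrywise error is at most $\varepsilon/3$ for all $\alpha$.

Each entry of $R_\alpha$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $2k$ in the $kd+1$ variables $(A,\tau)$, with a positive denominator. Compare every entry of every $R_\alpha$ with every multiple of $\varepsilon/3$ in $[-1,1]$. The outcomes are the signs of at most $7Nd^2/\varepsilon$ polynomials of degree at most $2k$. By Theorem~\ref{th:warren}, there are at most $e^{Ckd\log d}$ patterns. Keep one matrix for each pattern that occurs. For two matrices with the same pattern, all entries of the corresponding projections differ by at most $\varepsilon$. \qed
\end{proof}

Now let the blocks on these supports be random and independent. Suppose that each block $b$ comes with two distributions $\mu_b^0,\mu_b^1$ on $\R^S$, and put $\mu^i=\frac1N\sum_\alpha\mu^i_{b_\alpha}$. We call a random block \emph{$k$-hiding} if, for every fixed projection $P$ on $\R^S$ of rank at most $k$, there is a function $\phi_P(b)\in[0,1]$ with $\Ex\phi_P\le1/10$ and
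\[\TV(P'\mu_b^0,P'\mu_b^1)\le\phi_P(b)\qquad\text{for all projections $P'$ near $P$.}\]
In this definition the projection is chosen before the block. The next lemma allows the matrix to be chosen after all the blocks.

\begin{lemma}[From one block to all sketches]\label{lem:all}
Let $k\le d$, and let the $N=d^3$ independent blocks be $k$-hiding. With probability $1-o(1)$,
\begin{equation}\label{eq:all}
\TV(A\mu^0,A\mu^1)\le1/5\qquad\text{for every }A\in\R^{k\times d}.
\end{equation}
Suppose that \eqref{eq:all} holds and that $\mu^0(\nrm z\le R)\ge0.99$ and $\mu^1(\nrm z\ge cR)\ge0.99$ for some $R>0$. Then the norm has no $c$-sketch with $k$ scalar products.
\end{lemma}
\begin{proof}
For a fixed $A'\in\mathcal A$, the variables $\phi_{P_\alpha(A')}(b_\alpha)$ are independent. By Hoeffding's inequality, their average exceeds $1/5$ with probability at most $e^{-N/50}$. Since $\log|\mathcal A|=o(N)$, with probability $1-o(1)$ this happens for no $A'\in\mathcal A$. For any $A$ and its representative $A'$, convexity gives
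\[\TV(A\mu^0,A\mu^1)\le\frac1N\sum_\alpha\TV\big(P_\alpha(A)\mu^0_{b_\alpha},P_\alpha(A)\mu^1_{b_\alpha}\big)\le\frac1N\sum_\alpha\phi_{P_\alpha(A')}(b_\alpha).\]
This proves \eqref{eq:all}. For a $c$-sketch, the probabilities of the answer `small' under $\mu^0$ and $\mu^1$ would differ by at least $1/3-0.02>1/5$. Fixing its randomness contradicts \eqref{eq:all}. \qed
\end{proof}

A \emph{matching block} on a support $S$ is drawn as follows. Let $s\le M/2$ be even. Choose a uniform matching with $s/2$ edges in $S$, and an independent uniform sign $\sigma_{ij}$ for each edge. Let $F$ be the set of matched coordinates, and let
\[E=\{z\in\R^F: z_i=\sigma_{ij}z_j\text{ for every edge }ij\}.\]
Then $\dist_1(z|_F,E)=\sum_{ij}|z_i-\sigma_{ij}z_j|$. Let $\nu_b^0$ be uniform on the vectors $u\in\{\pm1\}^S$ with $u_iu_j=\sigma_{ij}$ on all edges. Define $\nu_b^1$ in the same way with $-\sigma$. If the blocks are $r$-sparse, then
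\begin{equation}\label{eq:gap}
\nrm u\le r\ \text{ for }u\sim\nu^0_{b_\alpha},\qquad\nrm u\ge s\ \text{ for }u\sim\nu^1_{b_\alpha}.
\end{equation}

\begin{observation}[Short messages miss a random matching]\label{ob:bhm}
Let $M$ be larger than an absolute constant. Let $G$ be a fixed function on $\{\pm1\}^S$ with at most $2^\ell$ values, where $\ell\le\gamma M/\sqrt s$. Then $\Ex_b\TV(G\nu_b^0,G\nu_b^1)\le1/20$.
\end{observation}
\begin{proof}
Let $x$ have the uniform distribution $\nu$ on $\{\pm1\}^S$, and let $\chi(x)$ be its vector of products over the edges. For a fixed matching, $\Ex_\sigma\TV(G\nu_b^0,G\nu)$ is the distance between the law of $(\chi(x),G(x))$ and the product of its marginals. It is therefore also the expected distance of $\chi(x)$ from the uniform distribution, conditionally on $G(x)$.

The fibers of $G$ of density below $2^{-\ell-7}$ have total mass at most $1/128$. Apply Theorem~\ref{th:bhm} to the other fibers, with $h=\ell+7$ and $\varepsilon=1/80$. This gives $\Ex_b\TV(G\nu_b^0,G\nu)\le1/40$. The same holds for $\nu_b^1$, because $-\sigma$ is uniform. \qed
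\end{proof}

\begin{proof}[of Theorem~\ref{th:main}, case 1]
Use part 1 of Observation~\ref{ob:supports} with $r=6$ and $N=d^3$. Take independent matching blocks with $M=q$ and $s=q/2$. Let $\mu_b^i$ be the law of $u+d^{-2}g$, where $u\sim\nu_b^i$ and $g\in\R^S$ are independent.

We check that the blocks are $k$-hiding. Fix $P$ of rank at most $k$. The ball of radius $\sqrt q$ in the range of $P$ has a $d^{-3}$-net with at most $d^{4k}$ points. Let $G(u)$ be a net point closest to $Pu$. For $P'$ near $P$,
\[|P'u-P'G(u)|\le|P'(P'-P)u|+|Pu-G(u)|\le2d^{-3}.\]
By \eqref{eq:shift} in the range of $P'$, the laws of $P'(u+d^{-2}g)$ and $P'(G(u)+d^{-2}g)$ are within $1/d$ for every $u$. Hence
\[\TV(P'\mu_b^0,P'\mu_b^1)\le\TV(G\nu_b^0,G\nu_b^1)+2/d.\]
For $k\le\gamma d^{1/4}/\log d$, Observation~\ref{ob:bhm} applies with $\ell=4k\log_2d$. So the right side has expectation at most $1/10$, and its minimum with $1$ can serve as $\phi_P$.

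With probability at least $1-1/d$, the noise has $l_1$ norm at most $1$. In that case, by \eqref{eq:gap}, a sample from $\mu^0$ has norm at most $7$, and a sample from $\mu^1$ has norm at least $q/2-1\ge7\sqrt d/30$. Lemma~\ref{lem:all} completes the proof. \qed
\end{proof}

\section{The improved bound for long sketches}\label{sec:long}

A sketch detects a violated matching as soon as it recovers both ends of one edge. For larger $k$ we use dense equations instead, and violate them only slightly.

A \emph{Gaussian block} has an even $s\le M$ and a parameter $0<t\le1$. The set $F$ is a uniform $s$-subset of $S$, and $E$ is a uniformly random subspace of $\R^F$ of dimension $s/2$. Let $\Pi$ be the projection onto $\R^F\cap E^\perp$, let $I_F$ be the projection onto $\R^F$, and put $J=2\Pi-I_F$. On $\R^S$ define
\[\mu_b^0=N(0,I-\Pi),\qquad\mu_b^1=N(0,I-\Pi+t^2J).\]
The second covariance equals $1-t^2$ on $E$, $t^2$ on the range of $\Pi$, and $1$ on $\R^{S\setminus F}$.

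\begin{observation}[The anti-concentration bound for a block]\label{ob:anti}
For every Gaussian block and $z\sim\mu_b^1$,
\[\prob{\dist_1(z|_F,E)\le ts/200}\le2^{-s/2}.\]
\end{observation}
\begin{proof}
Put $m=s/2$. The vector $\Pi z/t$ is standard Gaussian in dimension $m$, so its density is at most $1$. The event says that it lies in $(s/200)\Pi B$, where $B$ is the unit ball of $l_1$ in $\R^F$. By Carath\'eodory's theorem, $\Pi B$ is covered by the simplices spanned by $0$ and $m$ of the points $\pm\Pi e_i$. There are at most $2^{2s}=16^m$ of them. By Hadamard's inequality, each has volume at most $1/m!$. The probability is thus at most $(16s/200)^m/m!\le(32e/200)^m\le2^{-m}$. \qed
\end{proof}

\begin{lemma}[Gaussian blocks are hiding]\label{lem:gauss}
There are absolute constants $\delta>0$ and $s_0\ge14$ such that a Gaussian block is $k$-hiding whenever $s\ge s_0$, $k\le\delta M$ and $t^2\le\delta M/(k\sqrt s)$.
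\end{lemma}
\begin{proof}
Fix $P$ of rank at most $k$, and let $T=I_FPI_F$. Then $0\preceq T\preceq I_F$ and $\Ex\tr T\le sk/M\le\delta s$.

We first show that $\mu_b^0$ is nondegenerate on the range of $P$. With probability at least $1-\sqrt\delta$ we have $\tr T\le\sqrt\delta s$. Fix such a set $F$. The span $H$ of the eigenvectors of $T$ with eigenvalues above $1/2$ has dimension at most $2\sqrt\delta s$. Moreover $T\preceq(I_F+P_H)/2$, where $P_H$ is the projection onto $H$.

For a fixed unit vector $x\in\R^F$, concentration on the sphere gives $|\dotpr x{Jx}|\le0.2$ except with probability $2e^{-\gamma s}$. Apply this to a $1/4$-net of the unit sphere of $H$. Except with probability $2\cdot9^{2\sqrt\delta s}e^{-\gamma s}$, we obtain $\nrm{P_HJP_H}_\op\le0.4$. Then $\nrm{\Pi P_H\Pi}_\op=\nrm{P_H\Pi P_H}_\op\le0.7$, and so
\begin{equation}\label{eq:angle}
\nrm{\Pi P\Pi}_\op=\nrm{\Pi T\Pi}_\op\le0.85.
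\end{equation}
For small $\delta$ and large $s_0$, \eqref{eq:angle} fails with probability at most $1/30$.

If \eqref{eq:angle} holds and $P'$ is near $P$, then $P'(I-\Pi)P'\succeq0.1P'$. By \eqref{eq:cov},
\begin{equation}\label{eq:tvgauss}
\TV(P'\mu_b^0,P'\mu_b^1)\le20t^2\nrm{P'JP'}_\HS\le20t^2\nrm{PJP}_\HS+40d^{-9}.
\end{equation}
To estimate the right side, condition on any $F$. Write $J$ in an orthonormal eigenbasis of $T$ in $\R^F$, with eigenvalues $\lambda_i\ge0$. The diagonal entries of $\Pi$ have the distribution $\mathrm{Beta}(s/4,s/4)$, so $\Ex J_{ii}^2=2/(s+2)$. The rows of $J$ are unit vectors, so by symmetry $\Ex J_{ij}^2\le1/(s-1)$ for $i\ne j$. Therefore
\[\Ex\big[\nrm{PJP}_\HS^2\,\big|\,F\big]=\sum_{i,j}\lambda_i\lambda_j\Ex J_{ij}^2\le\frac2s(\tr T)^2.\]
It follows that $\Ex\nrm{PJP}_\HS\le k\sqrt{2s}/M$. The right side of \eqref{eq:tvgauss} thus has expectation at most $30\delta+40d^{-9}\le1/30$. Let $\phi_P$ be its minimum with $1$ when \eqref{eq:angle} holds, and $1$ otherwise. \qed
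\end{proof}

\begin{proof}[of Theorem~\ref{th:main}, case 2]
Let $M=\lceil\max\{\sqrt d,k/\delta\}\rceil$, and let $s$ be the largest even integer not exceeding $d/M$. If $s<s_0$, then $k=\Omega(d)$ and the claimed bound is below $1$. Otherwise put $t^2=\min\{1,\delta M/(k\sqrt s)\}$. Take $N=d^3$ independent Gaussian blocks on the supports from part 2 of Observation~\ref{ob:supports}. With positive probability they are $r$-sparse, with $r=O(\log d)$, and satisfy \eqref{eq:all}.

A sample from $\mu^0$ has $\nrm z_\infty\le2\sqrt{\ln d}$ with probability at least $1-2/d$. Its norm is then at most $2r\sqrt{\ln d}$, by Observation~\ref{ob:small}. By Observation~\ref{ob:anti}, a sample from $\mu^1$ has norm at least $ts/200$ with probability at least $0.99$. Lemma~\ref{lem:all} gives $c(d,k)\ge\gamma ts/(\log d)^{3/2}$, where
\[ts=\min\{s,\ (\delta M/k)^{1/2}s^{3/4}\}.\]
If $k\le\delta\sqrt d$, both $M$ and $s$ have order $\sqrt d$, and $ts=\Omega(\min\{\sqrt d,d^{5/8}k^{-1/2}\})$. Otherwise $s=\Omega(d/k)$ and $ts\ge s^{3/4}$. \qed
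\end{proof}

\section{The algorithm}\label{sec:algo}

In this section we prove case 3 of Theorem~\ref{th:main}. For the first bound, use John's theorem to choose coordinates in which $|z|\le\nrm z\le\sqrt d\,|z|$. Answer `small' if $|\dotpr gz|\le1$. This happens with probability above $0.68$ when $\nrm z\le1$, and below $0.27$ when $\nrm z\ge3\sqrt d$.

For the second bound we combine two classical facts. Let $w(T)=\Ex\sup_{x\in T}\dotpr gx$, and let $K$ be the unit ball of the norm.
\begin{itemize}
\item There are coordinates in which $w(K)\,\Ex\nrm g\le Cd\log d$. This is due to Figiel, Tomczak-Jaegermann and Pisier; see~\cite{pisier}.
\item For a bounded set $T$ and a standard Gaussian $m\times d$ matrix $G$, the expected Euclidean diameter of $T\cap\ker G$ is at most $Cw(T)/\sqrt m$. This is the $M^*$ bound; see~\cite{vershynin}.
\end{itemize}
We work in these coordinates and put $m=\lfloor k/2\rfloor$. We may assume that $m$ exceeds a large constant, since otherwise the first bound is better.

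The sketch is $(Gz,G'z)$, where $G,G'$ are independent standard Gaussian $m\times d$ matrices. If $Gz\notin GK$, the decoder answers `large', and this never happens for a small $z$. Otherwise it picks the point $x\in K$ of least Euclidean norm with $Gx=Gz$. It then estimates the residual $e=z-x$ by
\[\hat e=m^{-1}G'^T(G'z-G'x),\]
which is the Monte Carlo estimator of Math\'e~\cite{mathe}.

\begin{lemma}[The residual is well estimated]\label{lem:residual}
There is $\Delta=O((d/m)\log d)$ such that the following holds for every $z$, with probability at least $0.8$. Either $Gz\notin GK$, or $\frac12\nrm e-\Delta\le\nrm{\hat e}\le2\nrm e+\Delta$.
\end{lemma}
\begin{proof}
Both $0$ and $e$ lie in $(K+[-z,z])\cap\ker G$. By the $M^*$ bound and Markov's inequality, $|e|\le C_1(w(K)+|z|)/\sqrt m$ except with probability $0.1$. Every $x\in K$ has $|x|\le2w(K)$, so $|z|\le|e|+2w(K)$. For $m\ge4C_1^2$ we get $|e|\le6C_1w(K)/\sqrt m$.

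Fix $G$. Split each row of $G'$ into its component along $e$ and the rest. This shows that $\hat e$ has the law of
\[\frac{|\xi|^2}m\,e+\frac{|\xi|\,|e|}m\,g^\perp,\]
where $\xi$ and $g^\perp$ are independent standard Gaussian vectors in $\R^m$ and $e^\perp$. By Jensen's inequality, $\Ex\nrm{g^\perp}\le\Ex\nrm g$. With probability at least $0.9$ we therefore have $|\xi|^2/m\in[\frac12,2]$ and $\nrm{g^\perp}\le20\,\Ex\nrm g$. The second summand then has norm $O(w(K)\,\Ex\nrm g/m)$. \qed
\end{proof}

The decoder answers `small' if $\nrm{\hat e}\le4+\Delta$, and `large' otherwise. A small $z$ has $\nrm e\le2$, and a large one has $\nrm e\ge c-1$. So the sketch is correct for $c=10+4\Delta$, which proves case 3. We make no claim about the running time of this decoder.

\section{The nonlinear sketches and streams}\label{sec:nonlinear}

An encoder with an oracle depends on all the blocks, so Observation~\ref{ob:bhm} does not apply to it directly. However, the norm \eqref{eq:norm} is a maximum, and each answer of the oracle is witnessed by at most one block. On any given input, most blocks can be deleted without the encoder noticing.

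\begin{lemma}[Encoders with an oracle]\label{lem:oracle}
Let $L\ge d$ be an integer, and let $\mathcal E$ consist of at most $2^L$ encoders with $k$ bits and at most $L$ oracle calls. Take $N=40000L^2$ independent matching blocks on fixed supports, with $M$ larger than an absolute constant and $k\le\gamma M/\sqrt s$. Suppose that they are $r$-sparse with probability at least $1/2$, where $r<s$. Then some norm has no $(s/r)$-sketch with encoders in $\mathcal E$.
\end{lemma}
\begin{proof}
Use the norm \eqref{eq:norm} divided by $r$. In experiment $i\in\{0,1\}$, choose $\alpha\in[N]$ uniformly, $z\sim\nu^i_{b_\alpha}$, and independently a uniform $y\in[d^2]^d$. Put $x=y+z$. By \eqref{eq:gap}, $x-y$ is small in experiment $0$ and large in experiment $1$.

Split the indices into $100L$ groups of size $400L$, and let $j(\alpha)$ be the group of $\alpha$. Fix $\Enc\in\mathcal E$. Let $\Enc_j$ be the same procedure, run with the oracle for the norm from which the blocks of group $j$ are deleted.

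Consider the run of $\Enc$ on any input. For each oracle call, mark one block attaining the maximum in \eqref{eq:norm}, if there is one. If group $j$ has no marked block, the run of $\Enc_j$ is identical. So on each input, $\Enc_j$ and $\Enc$ differ for at most a fraction $1/100$ of the groups. For each fixed $z$, the laws of $y+z$ and $y$ are within $1/d$. Hence in both experiments, and for every choice of the blocks,
\begin{equation}\label{eq:delete}
\prob{\Enc_{j(\alpha)}(x)\ne\Enc(x)}\le1/100+1/d.
\end{equation}

For $\alpha$ in group $j$, let $G_{j,y}(z)=\Enc_j(y+z)$ and
\[a_\alpha=\Ex_y\TV(G_{j,y}\nu^0_{b_\alpha},G_{j,y}\nu^1_{b_\alpha}).\]
Condition on the blocks outside group $j$. The functions $G_{j,y}$ are then fixed. The variables $a_\alpha$ in this group are independent, and they have mean at most $1/20$ by Observation~\ref{ob:bhm}. By Hoeffding's inequality, their average exceeds $1/10$ with probability at most $e^{-2L}$.

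Since $2^L\cdot100L\cdot e^{-2L}=o(1)$, we can fix $r$-sparse blocks for which all these averages are at most $1/10$, for all groups and all encoders. By \eqref{eq:delete}, for every encoder the laws of $(y,\Enc(x))$ in the two experiments are within $1/10+2/100+2/d<1/3$. A correct sketch would have advantage at least $1/3$ for some value of its randomness. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:nonlinear}]
Put $L=d^D$. The assumption on $c$ implies $5D<q$. Also $q^{5D}\ge d^{2D}(\sqrt d/32)^D\ge40000L^2$. Use part 1 of Observation~\ref{ob:supports} with $r=5D$, $M=q$ and $s=q/2$. Then $s/r\ge\sqrt d/(20D)\ge c$ and $M/\sqrt s\ge d^{1/4}$. Lemma~\ref{lem:oracle} gives the first term of the maximum.

For the second term use part 2, where $r=O(D\log d)$. Let $s$ be the least even integer with $s\ge cr$. If $s>\sqrt d/2$, the second term is $O(d^{1/4})$ and is already covered. Otherwise $M=\lfloor d/s\rfloor\ge2s$ and $M/\sqrt s=\Omega(d/(Dc\log d)^{3/2})$. Apply Lemma~\ref{lem:oracle} again. \qed
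\end{proof}

The corollary follows from the reduction of Ganguly~\cite{ganguly} and of Li, Nguyen and Woodruff~\cite{lnw}. We include the short version that we need.

\begin{proof}[of Corollary~\ref{cor:stream}]
We may assume that $k\le d$. There are finitely many automata with $2^k$ states. Choose a finite set $Z$ of streams with sum zero, containing the empty stream, that realizes in all these automata every transition that some zero-sum stream realizes. Reading independent uniform elements of $Z$ turns each automaton into an aperiodic Markov chain.

Fix an automaton, a recurrent class $Q$ of its chain, and $z\in\Z^d$. We claim that streams of sum $z$ lead from $Q$ to exactly one recurrent class, which we call $Q+z$. There is at least one such class, because we may append zero-sum streams. Suppose that recurrent states $v_1,v_2$ are reached from $u_1,u_2\in Q$. A stream of sum $-z$ takes $v_1$ back into $Q$, and from there we can continue to $u_2$ and then to $v_2$. The total sum is zero, so $v_1$ and $v_2$ are in the same class. Thus $\Z^d$ acts on the recurrent classes, and the stabilizer $\Lambda$ of $Q$ is a lattice of index at most $2^k$.

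Now feed the algorithm $T$ random elements of $Z$, a stream of sum $z$, and $T$ more random elements of $Z$. Let $T\to\infty$. In the limit, the prefix selects a recurrent class $Q$ whose law does not depend on $z$, and the final state has the stationary law on $Q+z$. This gives a $c$-sketch with the encoder $x\mapsto x\bmod\Lambda$. By the Hermite normal form, there are at most $2^{d^4}$ such lattices. Apply Theorem~\ref{th:nonlinear} with $D=4$. \qed
\end{proof}

\section{The locality sensitive hash functions}\label{sec:lsh}

For LSH a simpler norm suffices, and it gives the optimal exponent.

\begin{lemma}[Distant points collide as often as close ones]\label{lem:lsh}
Let $1<c\le\sqrt d/16$, $b=8\lceil c\rceil$ and $j=\lfloor d/b^2\rfloor$. On matrices with $jb$ rows and $b$ columns, let $\nrm z$ be the largest $l_1$ norm of a row. Every random hash function on this space satisfies $p_1\le p_2+e^{-d/(1024c)}$.
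\end{lemma}
\begin{proof}
Since $b\le16c$, we have $j\ge1$ and $jb\ge d/(32c)$. Split the rows into $j$ groups of $b$ rows. Let $x$ be a uniform $0/1$ matrix, and let $y$ be obtained from $x$ by resampling the entries in an independent random set $R$. Expanding the indicator functions of the buckets in the Fourier basis gives
\[\prob{h(x)=h(y)}=\sum_\xi\omega_\xi\,\prob{R\cap\xi=\emptyset},\qquad
\omega_\xi=\Ex_h\sum_{\text{buckets }B}\widehat{1_B}(\xi)^2\ge0.\]
Here $\xi$ ranges over the sets of entries. Let $\xi_i$ be its part in row $i$.

Let $R_0$ contain one independent uniform entry from each row. Then $\nrm{x-y}\le1$, and
\[\prob{R_0\cap\xi=\emptyset}=\prod_i(1-|\xi_i|/b)\le e^{-|\xi|/b}.\]
To draw $R_1$, choose one uniform row in each group, and keep each entry of the chosen rows independently with probability $1/2$. By Jensen's inequality,
\[\prob{R_1\cap\xi=\emptyset}=\Ex\,2^{-\sum_{i\text{ chosen}}|\xi_i|}\ge2^{-|\xi|/b}.\]
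So the collision probability for $R_1$ is at least that for $R_0$, which is at least $p_1$.

For $R_1$, the number of changed entries is binomial with parameters $jb$ and $1/4$. It is at least $jb/8$, except with probability $e^{-jb/32}$. In that case one of the $j$ chosen rows has at least $b/8\ge c$ changes. Therefore $p_1\le p_2+e^{-jb/32}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lsh}]
Extend the norm of Lemma~\ref{lem:lsh} to $\R^d$ in any way. This gives the first claim.

The second claim is standard ball carving~\cite{charikar,andoniindyk}. Throw open balls of radius $c/2$ according to a Poisson process in space and time, and hash each point to the first ball that contains it. Points at distance at least $c$ never collide. Two points $x,y$ collide with probability $\mathrm{vol}(B_x\cap B_y)/\mathrm{vol}(B_x\cup B_y)$, where $B_x,B_y$ are the balls of radius $c/2$ around them. If $\nrm{x-y}\le1$, the intersection contains a ball of radius $(c-1)/2$. So $p_1\ge\frac12(1-1/c)^d\ge\frac12e^{-2d/c}$.

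Finally, suppose that every norm admits $p_1\ge n^{-\rho}$ and $p_2\le1/n$. For large $n$ we have $p_1-p_2\ge1/n$, so either $c>\sqrt d/16$ or $c\ge d/(1024\ln n)$. Conversely, ball carving works for $c=\max\{2,4d/(\rho\ln n)\}$. John's theorem, with a concatenation of the hash functions of~\cite{datar}, works for $c=O(\sqrt d/\rho)$. \qed
\end{proof}

In the same way, John's theorem and a single hash function of~\cite{datar} give $p_1-p_2=\Omega(1)$ for $c\ge2\sqrt d$. The optimal gap for the worst norm thus falls from a constant to $e^{-\Theta(\sqrt d)}$ while $c$ changes by a constant factor.

\section{Conclusion and Future Work}

For general norms, the factor $\sqrt d$ is a threshold. One scalar product reaches it up to a constant. In the worst norm, almost $d^{1/4}$ scalar products gain only a constant factor, and LSH gains only a constant factor unless the gap between its collision probabilities is $e^{-\Omega(\sqrt d)}$.

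Two questions remain open. First, for $c\le d^{3/8}/\mathrm{polylog}\,d$ the number of scalar products needed in the worst norm lies between $\tilde\Omega(d/c^{4/3})$ and $\tilde O(d/c)$, and we do not know the right exponent. Second, Theorem~\ref{th:nonlinear} limits the description length of the encoder and its number of oracle calls. We do not know whether encoders of unlimited complexity can sketch every norm with $\tilde O(d/c^2)$ bits.

\end{document}
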